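# Peak Coverage Determines the Regret of Bayesian Offline Multi-Agent Reinforcement Learning with Latent World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline multi-agent reinforcement learning (MARL) with a latent world model is reliable only if prediction error on the dataset controls regret at deployment. Xiong et al. bound this regret by the multi-agent posterior information loss (MPIL), assuming bounded occupancy ratios, a sufficient latent state and factorized dynamics. We prove a stronger bound for the same policy and the same loss without these three assumptions. The largest occupancy ratio is replaced by the *expected peak* of the ratio along one trajectory, the leading constant falls from $2$ to the optimal $\sqrt2$, and an imperfect latent state costs an explicit correction. A truncated form of the bound allows arbitrary ratios, including infinite ones. We show that this form is tight up to a universal constant for every law of the ratio process, every discount factor and every level of MPIL. It also gives the minimax regret for finite model classes when only the optimal policy is covered. The main tool is a Pinsker inequality with predictable weights that retains the classical sharp constant.

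## 1 Introduction

Model-based offline MARL fits a world model to logged transitions and optimizes decentralized policies inside it. The model is tested on the data distribution, whereas the policies are deployed on the distributions that they induce. A performance guarantee must account for this shift. Under partial observability it must also account for the learned latent state.

Xiong et al. [1], building on Fellows et al. [2], give such a guarantee for the Bayes-optimal joint policy. Their main theorem states that

$$
\operatorname{Regret}\le 2\mathcal R_{\max}\sqrt{1-\exp\Big(-\frac{C\,\mathcal I}{1-\gamma}\Big)}, \tag{1}
$$

where $\mathcal I$ is the MPIL and $C$ is the largest occupancy-to-data density ratio of the optimal and Bayes-optimal policies. One rarely visited region can make $C$ arbitrarily large. A Gaussian policy whose mean differs from that of the logging policy can already have $C=\infty$. The theorem also requires an exactly sufficient latent state, with the next observation conditionally independent of the next latent state and reward.

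To remove these restrictions, we let the cost of distribution shift vary along the trajectory. We prove a Pinsker inequality in which the divergence at each step is divided by a weight that may depend on the past. The price is the expected maximum of the weights. Taking the occupancy ratio as the weight converts the weighted divergence into the MPIL.

Under the latent-state assumption of [1], this gives

$$
\operatorname{Regret}\le \mathcal R_{\max}\sqrt{\frac{2\,C_{\rm pk}\,\mathcal I}{1-\gamma}}, \tag{2}
$$

where $C_{\rm pk}\le C$ is the expected largest ratio met during one effective horizon. Theorem 5.1 is the general form, with no coverage or latent-state assumption. Theorem 5.2 shows that the constant is optimal and that the dependence on coverage is optimal for every ratio process. Theorem 5.3 gives matching upper and lower bounds in terms of the dataset size.

## 2 Preliminaries

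We consider a decentralized partially observable Markov decision process (Dec-POMDP) $\mathcal M^\star$ on standard Borel spaces. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Under a joint policy $\pi$, each agent acts on its own observation-action history. Let $\hat s_t$, $\tilde z_t$, $\tilde a_t$ and $r_t$ be the latent state, joint observation, joint action and shared reward, and put

$$
x_t=(\hat s_t,\tilde a_t),\qquad y_t=(\hat s_{t+1},r_t,\tilde z_{t+1}).
$$

Their true law is $P^\pi$, and the expected discounted return is $J^\pi$. The latent state may come from any encoder, so this process need not be Markov. Rewards in the environment and in all models lie in $[r_{\min},r_{\max}]$, and $\mathcal R_{\max}=H(r_{\max}-r_{\min})$.

Let $T$ be an independent time with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The occupancy $\rho^\pi$ is the law of $x_T$. For any nonnegative process $(f_t)$ independent of $T$,

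$$
\mathbb E\sum_{t\le T}f_t=H\,\mathbb E f_T. \tag{3}
$$

A world model is a kernel $K_\theta(dy\mid x)$, run from a fixed initial law $P_0$, with return $J^\pi(K_\theta)$. The posterior $\Pi$ may be any distribution over $\theta$, such as an ensemble. Given the data distribution $\nu$ of $x$ and a reference kernel $K^\star$, the MPIL is

$$
\mathcal I=\mathbb E_{\theta\sim\Pi}\,\mathbb E_{x\sim\nu}\,D_{\rm KL}\big(K^\star(\cdot\mid x)\,\|\,K_\theta(\cdot\mid x)\big).
$$

We allow any $K^\star$. The definition in [1] is the case in which $K^\star$ is the product of the true transition-reward and observation kernels, and each $K_\theta$ is also a product.

As in [1], $\pi^\star$ maximizes $J^\pi$, the Bayes-optimal policy $\pi_B$ maximizes $J_B^\pi=\mathbb E_{\theta\sim\Pi}J^\pi(K_\theta)$, and $\operatorname{Regret}=J^{\pi^\star}-J^{\pi_B}$.

We write $D_{\rm TV}(p,q)=\sup_E|p(E)-q(E)|$ and $D_{\rm H}^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. A *local loss* $k(p,q)$ means either $D_{\rm KL}(p\|q)$ or $8D_{\rm H}^2(p,q)$, with the choice fixed throughout a statement.

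## 3 Related Work

The closest results are the on-policy information-loss bound of Fellows et al. [2] and its dataset-weighted multi-agent version (1). Dann et al. [3] give on-policy KL bounds on the value gap in MDPs with Pinsker's constant. Indeed, with $C$ in place of $C_{\rm pk}$, inequality (2) follows from the ordinary Pinsker inequality. Our contribution is that the same constant holds for the smaller coefficient.

Coverage has been relaxed in several ways. Xie and Jiang [4] use the second moment of the ratio, and Amortila et al. [5] use clipped ratios. These coefficients depend only on the law of the ratio at one random time, and Section 6 shows that this law does not determine the worst-case regret. Xi and Xie [6] settle the horizon dependence of value-based learning under bounded ratios. Uehara and Sun [7] show that pessimistic model-based learning needs to cover only one policy, and Theorem 5.3(b) uses their planning principle. Wang et al. [8] make that guarantee horizon-free and variance-dependent. The bounds of [7, 8] can also exploit the structure of the model class. These refinements are complementary to ours, and for unrestricted classes their coverage coefficients become the supremum ratio.

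Our inequality belongs to the theory of predictable bounds on total variation developed by Kabanov, Liptser and Shiryaev [9]. It differs from the weighted Pinsker inequalities of Bolley and Villani [10], which put the weight on the variation distance. Dividing by an increasing predictable weight is a classical martingale device [11], and our proof uses Burkholder's method of special functions [12]. The lower bounds combine a doubling idea from Davis [13] with Assouad's method [14]. Posterior contraction is proved by the square-root argument of Walker [15]. To our knowledge, the sharp inequality (9) and the characterization of regret by peak coverage are new.

## 4 Methodology

This section defines the two quantities that replace the assumptions of [1]. It then states the inequality that connects them to the information loss.

### 4.1 Peak Coverage

Let $1/w_\pi$ be a finite version of the density, with respect to $\rho^\pi$, of the $\rho^\pi$-absolutely continuous part of $\nu$. Then $w_\pi$ takes values in $(0,\infty]$. It equals $d\rho^\pi/d\nu$ almost everywhere under $\rho^\pi$ when that derivative exists, and it is infinite where the policy leaves the support of the data. With the convention $f/\infty=0$,

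$$
\int \frac{f}{w_\pi}\,d\rho^\pi\le\int f\,d\nu\qquad\text{for all } f\ge0. \tag{4}
$$

Under the true law $P^\pi$, define the *peak ratio* and the *peak coverage coefficient* by

$$
W_\pi=\max_{t\le T}w_\pi(x_t),\qquad C_{\rm pk}(\pi)=\mathbb E\,W_\pi .
$$

To include the case $C_{\rm pk}(\pi)=\infty$, define the *coverage modulus*

$$
\Phi_\pi(u)=\inf_{0<\tau<\infty}\Big\{\Pr(W_\pi>\tau)+\sqrt{\tfrac12 Hu\,\mathbb E[W_\pi\wedge\tau]}\Big\},\qquad u\ge0. \tag{5}
$$

This function is nondecreasing and concave, being an infimum of such functions. It tends to zero with $u$ whenever $\rho^\pi\ll\nu$. It also satisfies

$$
\Phi_\pi(cu)\le\sqrt c\,\Phi_\pi(u)\quad(c\ge1),\qquad \Phi_\pi(u)\le\sqrt{\tfrac12H\,C_{\rm pk}(\pi)\,u}. \tag{6}
$$

The second inequality applies when $C_{\rm pk}(\pi)<\infty$ and follows by letting $\tau\to\infty$.

### 4.2 Latent Mismatch

Let $\bar P^\pi$ be the trajectory law generated by $P_0$, $\pi$ and $K^\star$. A subscript $t+1$ denotes restriction to the trajectory up to $y_t$. The *latent mismatch* is

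$$
\varepsilon_\pi=\sum_{t\ge0}(1-\gamma)\gamma^t\,D_{\rm TV}\big(P^\pi_{t+1},\bar P^\pi_{t+1}\big). \tag{7}
$$

It collects the effects of an insufficient latent state, a failure of factorization and an incorrect initial law. It does not depend on the posterior. Under the latent sufficiency and factorization assumption of [1], with the common initial law used there, $P^\pi=\bar P^\pi$ and $\varepsilon_\pi=0$. We call this the *exact latent setting*.

### 4.3 A Pinsker Inequality with Predictable Weights

Let $P$ and $Q$ be laws of $(Y_0,\dots,Y_n)$, $n\ge1$, that agree on $Y_0$. Let $p_t$ and $q_t$ be their conditional laws of $Y_t$ given $\mathcal F_{t-1}=\sigma(Y_0,\dots,Y_{t-1})$. Put $k_t=k(p_t,q_t)$ for a local loss $k$.

**Lemma 4.1.** *For $1\le t\le n$, let $\lambda_t\in(0,\infty)$ be $\mathcal F_{t-1}$-measurable. Set $A_0=0$ and*

$$
A_t=\max_{1\le s\le t}\lambda_s+\sum_{s=1}^t\frac{k_s}{8\lambda_s}.
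$$

*Then every stopping time $\sigma$ with values in $\{0,\dots,n\}$ satisfies*

$$
D_{\rm TV}(P,Q)\le P(\sigma<n)+\mathbb E_PA_\sigma. \tag{8}
$$

Appendix A.1 contains the proof. Taking $\sigma=n$ and optimizing a common scale of the weights gives, whenever both expectations are finite,

$$
D_{\rm TV}(P,Q)^2\le\frac12\,\mathbb E_P\Big[\max_t\lambda_t\Big]\;\mathbb E_P\Big[\sum_t\frac{D_{\rm KL}(p_t\|q_t)}{\lambda_t}\Big]. \tag{9}
$$

With constant weights, this is Pinsker's inequality combined with the chain rule. With weights proportional to the truncated occupancy ratio, the lemma yields a simulation bound.

**Proposition 4.2.** *Let $K$ be a world model, let $k$ be a local loss, and suppose that $u=\mathbb E_{x\sim\nu}\,k(K^\star(\cdot\mid x),K(\cdot\mid x))$ is finite. For every joint policy $\pi$ and every $c>0$,*

$$
|J^\pi-J^\pi(K)|\le\mathcal R_{\max}\big[(1+c^{-1})\,\Phi_\pi(u)+(2+c)\,\varepsilon_\pi\big].
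$$

*In particular, the left side is at most $\mathcal R_{\max}\Phi_\pi(u)$ when $\varepsilon_\pi=0$.*

Appendix A.2 contains the proof.

## 5 Regret Analysis

We first bound the regret by the MPIL, then show that the bound is optimal, and finally determine its dependence on the dataset size.

### 5.1 Controlling Regret without Bounded Coverage

**Theorem 5.1.** *For every Dec-POMDP, latent representation, data distribution and posterior with $\mathcal I<\infty$,*

$$
\operatorname{Regret}\le\mathcal R_{\max}\sum_{\pi\in\{\pi^\star,\pi_B\}}\Big(\sqrt{\Phi_\pi(\mathcal I)}+\sqrt{2\varepsilon_\pi}\Big)^2. \tag{10}
$$

*In the exact latent setting this becomes*

$$
\operatorname{Regret}\le\mathcal R_{\max}\big(\Phi_{\pi^\star}(\mathcal I)+\Phi_{\pi_B}(\mathcal I)\big), \tag{11}
$$

*and (2) holds whenever $C_{\rm pk}=\max\{C_{\rm pk}(\pi^\star),C_{\rm pk}(\pi_B)\}$ is finite.*

Appendix A.3 contains the proof. Under the hypotheses of [1], both peak ratios are at most $C$ almost surely, so $C_{\rm pk}\le C$. Regret never exceeds $\mathcal R_{\max}$, and $\min\{1,\sqrt{2\kappa}\}<2\sqrt{1-e^{-\kappa}}$ for every $\kappa>0$. Theorem 5.1 therefore improves strictly on (1) whenever $\mathcal I>0$. It remains informative when $C=\infty$ or the latent state is only approximately sufficient.

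### 5.2 Optimality for Every Ratio Process

A *ratio process* is a random sequence $w=(w_t)_{t\ge0}$ in $(0,\infty]$, independent of $T$, with $\mathbb E[1/w_T]\le1$. By (4), the sequence $(w_\pi(x_t))$ is a ratio process for every environment, policy and data distribution. Define $\Phi_w$ by (5), using $W=\max_{t\le T}w_t$.

An environment and a data distribution *realize* $w$ if, for every deterministic policy $\pi$, the trajectory carries a copy of $w$ such that

$$
w_t\le w_\pi(x_t)\le3w_t\quad\text{for all }t,\text{ almost surely.}
$$

In that case (5) and (6) give $\Phi_w(u)\le\Phi_\pi(u)\le\Phi_w(3u)\le\sqrt3\,\Phi_w(u)$.

**Theorem 5.2.** *Fix $\gamma\in(0,1)$.*

*(a) For every ratio process $w$ and every $u>0$, there is an instance in the exact latent setting that realizes $w$, has deterministic $\pi^\star$ and $\pi_B$, and satisfies*

$$
\mathcal I\le u,\qquad\operatorname{Regret}\ge\tfrac17\,\mathcal R_{\max}\Phi_w(u).
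$$

*(b) For every $C\ge2$, there is a sequence of instances satisfying all hypotheses of (1), with $C_{\rm pk}=C$, along which*

$$
\frac{\operatorname{Regret}}{\mathcal R_{\max}\sqrt{C\mathcal I/(1-\gamma)}}\longrightarrow\gamma\sqrt2 .
$$

Appendix A.4 contains the proof. For instances of the kind described in (a), the worst-case regret at information loss $u$ thus lies between $1/7$ and $2\sqrt3$ times $\mathcal R_{\max}\Phi_w(u)$. By (b), no smaller universal constant can replace $\sqrt2$ in (2).

### 5.3 Regret as a Function of Dataset Size

Suppose, as in the second theorem of [1], that the latent setting is exact and $\mathbb E\,\mathcal I\le\kappa_0/N$ for datasets of size $N$. Then (2) and Cauchy–Schwarz give

$$
\mathbb E\operatorname{Regret}\le\mathcal R_{\max}\sqrt{2H\kappa_0\,\mathbb E[C_{\rm pk}]/N}.
$$

This needs no almost-sure coverage bound. For finite model classes, the contraction assumption can also be removed.

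Let $\Theta$ be finite, and let $K^\star=K_{\theta^\star}$ for some $\theta^\star\in\Theta$, in the exact latent setting. The data are $N$ independent pairs with $x_i\sim\nu$ and $y_i\sim K^\star(\cdot\mid x_i)$. Let $\Pi$ be the posterior under the uniform prior. For $\delta\in(0,1/2)$, put $L=\log(|\Theta|/\delta)$, and let $\hat\pi$ maximize $\min\{J^\pi(K_\theta):\Pi(\theta)\ge e^{-L}\}$. This policy requires no knowledge of the coverage.

**Theorem 5.3.** *In this sampling model the following hold.*

*(a) With probability at least $1-\delta$,*

$$
J^{\pi^\star}-J^{\pi_B}\le4\mathcal R_{\max}\big(\Phi_{\pi^\star}(L/N)+\Phi_{\pi_B}(L/N)\big).
$$

*(b) With probability at least $1-2\delta$,*

$$
J^{\pi^\star}-J^{\hat\pi}\le6\mathcal R_{\max}\Phi_{\pi^\star}(L/N).
$$

*(c) For every $\gamma$, every ratio process $w$ and all integers $d,N\ge1$, there are $2^d$ environments with a common $\nu$, each realizing $w$ and having a deterministic optimal policy, with the following property. Every algorithm has, in at least one of them, regret at least $\mathcal R_{\max}\Phi_w(d/N)/80$ with probability at least $1/7$.*

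Appendix A.5 contains the proof. Consider classes of size $2^d$ in which the ratios of the optimal policy are dominated by a copy of $3w$. By (b) and (c), their minimax regret at failure probability $1/8$ is of order $\mathcal R_{\max}\Phi_w(d/N)$. The constants are universal, and there is no logarithmic gap.

## 6 Examples

We illustrate the bounds with three calculations.

### 6.1 Moment Conditions

Let $C_q=(\int w_\pi^q\,d\rho^\pi)^{1/q}$ for $0<q<\infty$. When $\rho^\pi\ll\nu$, the coefficient $C_1$ is the second moment of the ratio under $\nu$. By (3), $\mathbb EW_\pi^q\le M:=HC_q^q$. It follows that

$$
\Phi_\pi(u)\le
\begin{cases}
\big(\tfrac12H^{1+1/q}C_q\,u\big)^{1/2},&q\ge1,\\[2pt]
2\big(\tfrac12H^{1+1/q}C_q\,u\big)^{q/(1+q)},&q<1.
\end{cases} \tag{12}
$$

For the first case, use (6) and $\mathbb EW_\pi\le M^{1/q}$. For the second, use $\Pr(W_\pi>\tau)\le M\tau^{-q}$ and $\mathbb E[W_\pi\wedge\tau]\le M\tau^{1-q}$, with $\tau^{1+q}=2M/(Hu)$.

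Both orders are attained. Fix $c\ge1$ and $\alpha\in(0,1]$. Let the $w_t$ be independent, equal to $c(H/\alpha)^{1/q}$ with probability $\alpha/H$ and to $1$ otherwise. Then $\mathbb Ew_T^q\le2c^q$, and the large value occurs by time $T$ with probability $\alpha/(1+\gamma\alpha)\ge\alpha/2$. Suppose that $\kappa=H^{1+1/q}cu\le1$. Comparing $\tau$ with the large value in (5) gives

$$
\Phi_w(u)\ge\tfrac12\min\big\{\alpha,\sqrt{\kappa\alpha^{1-1/q}}\big\}.
$$

The choices $\alpha=1$ and $\alpha=\kappa^{q/(1+q)}$ match the two cases of (12), up to constants depending only on $q$. Theorems 5.2(a) and 5.3(c) turn these into regret lower bounds.

### 6.2 Gaussian Policies

Take a single latent state. Suppose that agent $i$ plays $\mathcal N(m_i,1)$ and that the logged actions are independent $\mathcal N(0,1)$ variables. Put $D=\frac12\sum_im_i^2>0$. Under the policy, $\log w_\pi\sim\mathcal N(D,2D)$, so $C=\infty$ and $C_q=e^{(1+q)D}$. If $\log H\ge D$, the choice $q=\sqrt{(\log H)/D}$ gives

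$$
C_{\rm pk}(\pi)\le H^{1/q}C_q=\exp\big(D+2\sqrt{D\log H}\big).
$$

For fixed $D$, the normalized value error is therefore at most $H^{1/2+o(1)}\sqrt{\mathcal I}$. The second-moment coefficient gives order $H\sqrt{\mathcal I}$, and the supremum coefficient gives no bound.

### 6.3 Dependence across Time

Let every $w_t$ have the law $\Pr(w_t>s)=s^{-a}$ for $s\ge1$, where $a>1$.

- If $w_t=w_0$ for all $t$, then $\mathbb EW=a/(a-1)$ and $\Phi_w(u)=O_a(\sqrt{Hu})$.
- If the $w_t$ are independent, then $\Pr(W>H^{1/a})\ge1/2$, so $\Phi_w(u)\ge\frac12\min\{1,\sqrt{H^{1+1/a}u}\}$.

The two processes have the same supremum, moments and clipped moments at every time. For small $u$, their worst-case regrets nevertheless differ by a factor of order at least $H^{1/(2a)}$.

## 7 Conclusion

The worst-case regret of planning in a learned world model is governed by the largest occupancy ratio that a trajectory actually meets. A Pinsker inequality with predictable weights turns this observation into an MPIL bound with an optimal constant and no coverage or latent-state assumption. Matching lower bounds hold for every ratio process.

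The quantities $\Phi_\pi$ and $\varepsilon_\pi$ are defined in the true environment, as is the coefficient $C$ in [1]. We do not show how to estimate them offline. Finding conditions that permit this, and combining peak coverage with variance-dependent bounds, are natural next steps.

### AI use statement

An AI system developed the results and wrote this paper.

### Reproducibility statement

The results are theoretical. The appendix proves every lemma, proposition and theorem.

## References

[1] X. Xiong, L. Liu, Y. Li, J. Foerster. Bayesian offline multi-agent reinforcement learning with latent world models. arXiv:2610.39576, 2026.

[2] M. Fellows, C. Wibault, U. Berdica, J. Forkel, M. Osborne, J. Foerster. Fully offline reinforcement learning. arXiv:2505.22442.

[3] C. Dann, Y. Mansour, M. Mohri. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032, 2026.

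[4] T. Xie, N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. UAI, 2020.

[5] P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. arXiv:2401.09681, 2024.

[6] S. Xi, T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

[7] M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.

[8] Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

[9] Yu. Kabanov, R. Liptser, A. Shiryaev. On the variation distance for probability measures defined on a filtered space. Probab. Theory Related Fields 71, 1986.

[10] F. Bolley, C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. Ann. Fac. Sci. Toulouse 14, 2005.

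[11] A. Garsia. *Martingale Inequalities.* Benjamin, 1973.

[12] A. Osękowski. *Sharp Martingale and Semimartingale Inequalities.* Birkhäuser, 2012.

[13] B. Davis. On the integrability of the martingale square function. Israel J. Math. 8, 1970.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[15] S. Walker. New approaches to Bayesian consistency. Ann. Statist. 32, 2004.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.

## A Appendix

### A.1 Proof of Lemma 4.1

For probability measures $p$ and $q$, let $\ell$ be the density of the $p$-absolutely continuous part of $q$, so that $\mathbb E_p\ell\le1$. For each local loss we construct functions $G_\lambda:[0,\infty)\to[0,\infty)$, $\lambda>0$, with three properties:

1. $G_\lambda(z)\ge(1-z)_+$.
2. $G_\lambda(1)\le\lambda$, and $G_{\lambda'}(z)\le G_\lambda(z)+\lambda'-\lambda$ whenever $\lambda'\ge\lambda$.
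3. $\mathbb E_pG_\lambda(z\ell)\le G_\lambda(z)+k(p,q)/(8\lambda)$ for all $z,p,q$.

**The properties imply the lemma.** Let $\ell_t$ be a jointly measurable version of the density associated with $(p_t,q_t)$. Put $Z_t=\ell_1\cdots\ell_t$ and $\Lambda_t=\max_{s\le t}\lambda_s$, with $Z_0=1$ and $\Lambda_0=0$.

Since $q_t\ge\ell_tp_t$ as measures, $Q\ge Z_nP$. Hence $P(E)-Q(E)\le\mathbb E_P[(1-Z_n)\mathbf 1_E]$ for every event $E$, and

$$
D_{\rm TV}(P,Q)\le\mathbb E_P(1-Z_n)_+.
$$

Set $X_0=0$ and $X_t=G_{\Lambda_t}(Z_t)$. Property 3, followed by property 2 and $\Lambda_t\ge\lambda_t$, gives

$$
\mathbb E_P[X_t\mid\mathcal F_{t-1}]\le G_{\Lambda_t}(Z_{t-1})+\frac{k_t}{8\Lambda_t}\le X_{t-1}+\Lambda_t-\Lambda_{t-1}+\frac{k_t}{8\lambda_t}.
$$

The variables $X_t$ and the increments of $A_t$ are nonnegative, and $\{\sigma\ge t\}\in\mathcal F_{t-1}$. Induction therefore gives $\mathbb E_PX_{t\wedge\sigma}\le\mathbb E_PA_{t\wedge\sigma}$. By property 1, $(1-Z_n)_+\le\mathbf 1\{\sigma<n\}+X_\sigma$. This proves (8).

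**Construction for the KL divergence.** For $\beta>0$, let

$$
z_-=\frac{1-e^{-\beta}}\beta<1<z_+=\frac{e^\beta-1}\beta,
$$

so that $z_-/z_+=e^{-\beta}$. Define

$$
U_\beta(z)=
\begin{cases}
1-z,&z\le z_-,\\
\beta^{-1}\big(z/z_+-1-\log(z/z_+)\big),&z_-\le z\le z_+,\\
0,&z\ge z_+,
\end{cases}
$$

and take $G_\lambda=U_{8\lambda}$.

The middle piece is convex. At $z_-$ it has value $1-z_-$ and slope $-1$, and at $z_+$ it has value and slope $0$. It lies above both tangent lines, which proves property 1. It also follows that $U_\beta$ is continuously differentiable and nonincreasing.

For property 2, fix $z$. The interval $(z_-,z_+)$ expands as $\beta$ increases. The map $\beta\mapsto U_\beta(z)$ is continuous, and it equals $(1-z)_+$ until $z$ enters this interval. Inside the interval, put

$$
y=z/z_+,\qquad \alpha=\frac{1-y}{1-e^{-\beta}}\in(0,1).
$$

Since $\partial_\beta\log z_+=(1-e^{-\beta})^{-1}-\beta^{-1}$,

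$$
\begin{aligned}
\beta^2\,\partial_\beta U_\beta(z)
&=-(y-1-\log y)+(1-y)\Big(\frac\beta{1-e^{-\beta}}-1\Big)\\
&=\log\big(1-\alpha+\alpha e^{-\beta}\big)+\alpha\beta\;\le\;\frac{\beta^2}8 .
\end{aligned}
$$

The last step is Hoeffding's lemma [16], which states that $\log\mathbb Ee^{s(V-\mathbb EV)}\le s^2/8$ for $V\in[0,1]$ and real $s$. Here $V$ is Bernoulli with mean $\alpha$ and $s=-\beta$.

Thus $U_{\beta'}(z)\le U_\beta(z)+(\beta'-\beta)/8$ for $\beta'\ge\beta$. Moreover, $U_\beta(1)\le1-z_-\to0$ as $\beta\to0$, so $U_{\beta'}(1)\le\beta'/8$. This proves property 2.

Property 3 is trivial if $z=0$ or $k(p,q)=\infty$. Otherwise $\ell>0$ almost surely under $p$, and $\mathbb E_p\log\ell=-k(p,q)$. On the three pieces, the function $g(z)=U_\beta(z)+\beta^{-1}\log z$ has derivative

$$
\frac1{\beta z}-1,\qquad\frac1{\beta z_+},\qquad\frac1{\beta z},
$$

respectively. This derivative is continuous, positive and nonincreasing, so $g$ is increasing and concave. Jensen's inequality gives $\mathbb E_pg(z\ell)\le g(z\,\mathbb E_p\ell)\le g(z)$. Rearranging yields $\mathbb E_pU_\beta(z\ell)\le U_\beta(z)+k(p,q)/\beta$, as required.

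**Construction for the Hellinger distance.** Let $\psi(z)=(1-z)_+^2$ and $G_\lambda(z)=\lambda+\psi(z)/(4\lambda)$. Property 1 is the arithmetic-geometric mean inequality, and property 2 is immediate.

For property 3, put $f(v)=\psi(zv)$. We claim that

$$
f(v)-f(1)-f'(1)(v-1)\le4(1-\sqrt v)^2\qquad(v\ge0).
$$

If $z>1$, the left side is $(1-zv)_+^2\le(1-v)_+^2\le4(1-\sqrt v)^2$. If $z\le1$, then $f'$ is Lipschitz and, almost everywhere,

$$
f''(v)=2z^2\mathbf 1\{zv<1\}\le2\min\{1,v^{-2}\}\le2v^{-3/2}.
$$

The last expression is the second derivative of $4(1-\sqrt v)^2$. Integrating twice from $1$ proves the claim.

Let $s=1-\mathbb E_p\ell\ge0$. Then $D_{\rm H}^2(p,q)=\mathbb E_p(1-\sqrt\ell)^2+s$, and $-f'(1)=2z(1-z)_+\le1/2$. Hence

$$
\mathbb E_p\psi(z\ell)\le\psi(z)+\tfrac s2+4\,\mathbb E_p(1-\sqrt\ell)^2\le\psi(z)+4D_{\rm H}^2(p,q).
$$

Dividing by $4\lambda$ gives property 3. ∎

### A.2 Proof of Proposition 4.2

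Write $w=w_\pi$ and $k(x)=k(K^\star(\cdot\mid x),K(\cdot\mid x))$. Let $Q^\pi$ be the trajectory law in the model $K$. Fix $\tau,\eta>0$ and $t\ge0$, and put $n=t+1$.

Split the trajectory into $Y_0=(\hat s_0,\tilde z_0,\tilde a_0)$, $Y_j=(y_{j-1},\tilde a_j)$ for $1\le j\le t$, and $Y_n=y_t$. The laws $\bar P^\pi_n$ and $Q^\pi_n$ agree on $Y_0$. They use the same action kernels, so their local loss at step $j+1$ is $k(x_j)$.

Apply Lemma 4.1 to these two laws with $\lambda_{j+1}=\eta\,(w(x_j)\wedge\tau)$. Let $\sigma$ be the largest $m\in\{0,\dots,n\}$ such that $A_m\le c$ and $w(x_j)\le\tau$ for all $j<m$. This condition is monotone in $m$ and $\mathcal F_{m-1}$-measurable, so $\sigma$ is a stopping time.

The path functional $F=\mathbf 1\{\sigma<n\}+A_\sigma$ lies in $[0,1+c]$. With $e_t=D_{\rm TV}(P_n^\pi,\bar P_n^\pi)$, the triangle inequality and the lemma give

$$
D_{\rm TV}(P^\pi_n,Q^\pi_n)\le e_t+\mathbb E_{\bar P^\pi}F\le(2+c)\,e_t+\mathbb E_{P^\pi}F. \tag{13}
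$$

Put $W_t=\max_{j\le t}w(x_j)$ and

$$
S_t=\eta\,(W_t\wedge\tau)+\sum_{j\le t}\frac{k(x_j)}{8\eta\,w(x_j)}.
$$

We have $A_\sigma\le S_t$, because $w(x_j)\le\tau$ for $j<\sigma$. If $\sigma<n$ and $W_t\le\tau$, then $S_t=A_n>c$. Therefore

$$
F\le\mathbf 1\{W_t>\tau\}+(1+c^{-1})S_t. \tag{14}
$$

Under the true law, (3) and (4) give

$$
\mathbb ES_T\le\eta\,\mathbb E[W_\pi\wedge\tau]+\frac{Hu}{8\eta}.
$$

The infimum of the right side over $\eta$ is $\sqrt{\frac12Hu\,\mathbb E[W_\pi\wedge\tau]}$.

Finally, bounded rewards imply

$$
|J^\pi-J^\pi(K)|\le\mathcal R_{\max}\sum_{t\ge0}(1-\gamma)\gamma^tD_{\rm TV}(P^\pi_{t+1},Q^\pi_{t+1}).
$$

Insert (13) and (14), then take the infimum over $\eta$ and $\tau$. This proves the first claim. When $\varepsilon_\pi=0$, let $c\to\infty$. ∎

### A.3 Proof of Theorem 5.1

Apply Proposition 4.2 to each $K_\theta$ with the KL loss, and average over $\Pi$. Concavity of $\Phi_\pi$ gives, for every $c>0$,

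$$
|J^\pi-J_B^\pi|\le\mathcal R_{\max}\big[(1+c^{-1})\Phi_\pi(\mathcal I)+(2+c)\varepsilon_\pi\big].
$$

The infimum of the bracket over $c$ is

$$
\Phi_\pi(\mathcal I)+2\sqrt{\Phi_\pi(\mathcal I)\,\varepsilon_\pi}+2\varepsilon_\pi\le\Big(\sqrt{\Phi_\pi(\mathcal I)}+\sqrt{2\varepsilon_\pi}\Big)^2.
$$

As in [1, 2], the inequality $J_B^{\pi^\star}\le J_B^{\pi_B}$ implies

$$
\operatorname{Regret}\le|J^{\pi^\star}-J_B^{\pi^\star}|+|J^{\pi_B}-J_B^{\pi_B}|. \tag{15}
$$

This proves (10) and (11). Inequality (2) then follows from (6). ∎

### A.4 Proof of Theorem 5.2

We construct a family of environments indexed by $\xi\in\{\pm1\}^d$. Part (a) uses $d=1$, and Theorem 5.3(c) uses general $d$. An agent must guess a hidden bit that is redrawn, with a larger bias, whenever the truncated ratio doubles.

**Threshold and biases.** Let $m(\tau)=\mathbb E[W\wedge\tau]$. This function is continuous, satisfies $m(\tau)\le\tau$, and has $m(\tau)/\tau\to1$ as $\tau\to0$. We can therefore choose $\tau$ so that, with $m=m(\tau)$,

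$$
\frac{9m}{8H\tau^2}=u. \tag{16}
$$

Call $0$ a *refresh time* and put $v_0=w_0\wedge\tau$. Call $t\ge1$ a refresh time if $w_t\wedge\tau\ge2v_{t-1}$. In that case put $v_t=w_t\wedge\tau$, and otherwise put $v_t=v_{t-1}$. Then

$$
\tfrac12(W\wedge\tau)\le v_T\le W\wedge\tau,\qquad\sum_{\text{refresh }t\le T}v_t\le2v_T. \tag{17}
$$

Set $b_t=v_t/(2\tau)\in(0,1/2]$ and $\Delta=\mathbb Eb_T$. By (17), $\Delta\ge m/(4\tau)$. Using this $\tau$ in (5), together with (16), gives

$$
\Phi_w(u)\le\frac m\tau+\sqrt{\frac{Hum}2}=\frac{7m}{4\tau}\le7\Delta. \tag{18}
$$

**Environment.** A state is a tuple $(j,t,w_{0:t},B)$, with context $j\in\{1,\dots,d\}$ and hidden bit $B\in\{\pm1\}$. There is also an unreachable absorbing state $\bot$, with zero reward and a fixed observation. Initially $t=0$, the variables $j$ and $B$ are uniform, and $w_0$ has its prescribed law, all independently.

One agent chooses $a\in\{\pm1\}$ and observes only $j$. Any other agents have a single action. In environment $\xi$, a step proceeds as follows.

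- If $t$ is a refresh time, draw $B'\in\{\pm1\}$ with mean $\xi_jb_t$. Otherwise set $B'=B$.
- Pay the reward $\mathbf 1\{a=B'\}$.
- Independently draw $w_{t+1}$ from its conditional law given $w_{0:t}$, and move to $(j,t+1,w_{0:t+1},B')$.

The latent state is the state itself. The next observation is determined by the current state, so the kernel $K_\xi$ factorizes. This is the exact latent setting, with $\mathcal R_{\max}=H$.

**Data distribution.** Let $\mu$ be the law of $(j,T,w_{0:T})$. Under $\nu$, give $(j,t,w_{0:t})$ the measure with density $1/w_t$ with respect to $\mu$, and let $B$ and $a$ be independent and uniform. This has total mass $\mathbb E[1/w_T]\le1$. Put the remaining mass on $\bot$. The resulting $\nu$ does not depend on $\xi$.

The action of a deterministic policy is a function of $(j,t)$. Given $(j,w_{0:t})$, the bit in the state at time $t$ has mean $\xi_jb_{t-1}$, where $b_{-1}=0$. Hence, almost surely,

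$$
w_\pi(x_t)=2w_t\,(1+B\xi_jb_{t-1})\in[w_t,3w_t].
$$

Every environment in the family therefore realizes $w$.

**Information loss.** The kernels $K_\xi$ and $K_{-\xi}$ differ only at refresh times. Their divergence there is

$$
b_t\log\frac{1+b_t}{1-b_t}\le(2\log3)\,b_t^2\le\tfrac94b_t^2,
$$

because $b^{-1}\log\frac{1+b}{1-b}$ is increasing and $b_t\le1/2$. At refresh times, $w_t\ge v_t$. Equations (3), (17) and (16) now give

$$
\mathbb E_\nu D_{\rm KL}(K_\xi\|K_{-\xi})\le\frac9{4H}\,\mathbb E\sum_{\text{refresh }t\le T}\frac{v_t}{4\tau^2}\le\frac{9m}{8H\tau^2}=u. \tag{19}
$$

**Regret.** Given $j$, the actions of any policy are independent of the hidden variables. The expected reward at time $t$ in context $j$ is thus $\frac12(1+\xi_j\,\mathbb E[a_t\mid j]\,\mathbb Eb_t)$. The optimal policy always plays $\xi_j$, and every policy $\pi$ satisfies

$$
\frac{J^{\pi^\star}-J^\pi}{\mathcal R_{\max}}=\frac1d\sum_{j=1}^d\sum_{t\ge0}(1-\gamma)\gamma^t\,\mathbb E[b_t]\,\Pr\nolimits_\pi(a_t\ne\xi_j\mid j)\le\Delta. \tag{20}
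$$

**Part (a).** Take $d=1$, let the true sign be $+1$, and let the posterior be the point mass on $K_{-1}$. Then $\mathcal I\le u$ by (19). The Bayes-optimal policy always plays $-1$, so its regret is $\mathcal R_{\max}\Delta$ by (20). Inequality (18) completes the proof.

**Part (b).** Use states $s_0,+1,-1,\bot$, actions $\pm1$ and a constant observation. Fix $b\in(0,1)$. At the initial state $s_0$, the reward is $\mathbf 1\{a=+1\}$. For either action, the next state is $+1$ with probability $(1+b)/2$ in the environment and $(1-b^2)/2$ in the single posterior model, and is $-1$ otherwise. The states $s=\pm1$ are absorbing with reward $\mathbf 1\{a=s\}$, and $\bot$ is as before.

The policy $\pi^\star$ always plays $+1$. The policy $\pi_B$ plays $+1$ once and $-1$ thereafter. Hence $\operatorname{Regret}=\gamma b\,\mathcal R_{\max}$.

Put $\nu(s_0,+1)=(1-\gamma)/C$ and $\nu(s,a)=\gamma(1+sb)/(2C)$ for $s,a\in\{\pm1\}$. These masses sum to $(1+\gamma)/C\le1$, and the remainder goes to $\bot$. Both policies have ratio exactly $C$ along their trajectories. As $b\to0$,

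$$
\frac{C\mathcal I}{1-\gamma}=D_{\rm KL}\Big(\operatorname{Ber}\big(\tfrac{1+b}2\big)\,\Big\|\,\operatorname{Ber}\big(\tfrac{1-b^2}2\big)\Big)=\frac{b^2}2\,(1+o(1)).
$$

The stated limit follows. ∎

### A.5 Proof of Theorem 5.3

Let $h_\theta=\mathbb E_\nu D_{\rm H}^2(K^\star,K_\theta)$, and let $\mathcal L_\theta$ be the likelihood ratio of $\theta$ to $\theta^\star$ on the dataset. Since $\mathcal L_{\theta^\star}=1$,

$$
\Pi(\theta)=\frac{\mathcal L_\theta}{\sum_{\theta'}\mathcal L_{\theta'}}\le\min\{1,\mathcal L_\theta\}\le\sqrt{\mathcal L_\theta}.
$$

Independence gives $\mathbb E\sqrt{\mathcal L_\theta}=(1-h_\theta/2)^N\le e^{-Nh_\theta/2}$. By Markov's inequality, with probability at least $1-\delta$,

$$
\sum_\theta\Pi(\theta)\,e^{Nh_\theta/2}\le|\Theta|/\delta=e^L. \tag{21}
$$

**Part (a).** On the event (21), Jensen's inequality gives $\mathbb E_{\theta\sim\Pi}[8h_\theta]\le16L/N$. Proposition 4.2 holds for all policies simultaneously. Applying it with the Hellinger loss, and using concavity and (6), gives

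$$
|J^\pi-J_B^\pi|\le\mathcal R_{\max}\Phi_\pi(16L/N)\le4\mathcal R_{\max}\Phi_\pi(L/N)
$$

for every $\pi$. Now use (15).

**Part (b).** Let $\hat\Theta=\{\theta:\Pi(\theta)\ge e^{-L}\}$. On the event (21), every $\theta\in\hat\Theta$ has $8h_\theta\le32L/N$. Also,

$$
\mathbb E[1/\Pi(\theta^\star)]=\sum_\theta\mathbb E\mathcal L_\theta\le|\Theta|,
$$

so $\theta^\star\in\hat\Theta$ with probability at least $1-\delta$. When both events hold, Proposition 4.2 gives

$$
J^{\hat\pi}\ge\min_{\theta\in\hat\Theta}J^{\hat\pi}(K_\theta)\ge\min_{\theta\in\hat\Theta}J^{\pi^\star}(K_\theta)\ge J^{\pi^\star}-\mathcal R_{\max}\Phi_{\pi^\star}(32L/N).
$$

The claim follows from (6) and $\sqrt{32}<6$.

**Part (c).** Use the family of Appendix A.4 with $u=d/(2N)$. Each context contributes equally to (19). If two sign vectors differ in one coordinate, the KL divergence between their dataset laws is therefore at most $Nu/d=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

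Draw $\xi$ uniformly. For each $j$ and $t$, the learned policy's action at time $t$ in context $j$ is a randomized estimator of $\xi_j$ from the dataset. Pairing sign vectors that differ only in coordinate $j$ shows that its error probability is at least $(1-1/2)/2=1/4$. By (20), some $\xi$ has expected regret at least $\mathcal R_{\max}\Delta/4$.

In that environment, let $p$ be the probability that the regret is at least $\mathcal R_{\max}\Delta/8$. Regret never exceeds $\mathcal R_{\max}\Delta$, so $1/4\le p+(1-p)/8$, which gives $p\ge1/7$. Finally, (18) and (6) give

$$
\frac\Delta8\ge\frac{\Phi_w(d/(2N))}{56}\ge\frac{\Phi_w(d/N)}{56\sqrt2}\ge\frac{\Phi_w(d/N)}{80}.\qquad∎
$$
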